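\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{{\mathbb{R}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Note on the Complexity of Exact $\epsilon$-Critical Points in Non-Smooth Difference-of-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds for a difference of two non-smooth convex compositions guarantee only a nearly $\epsilon$-critical point, whose subgradients are taken at other points close to it. We ask whether the proximal subproblems solved by these methods allow the word ``nearly'' to be dropped. For affine inner maps in a fixed dimension $d$ they do, at a cost that depends on which subproblems are available. If the outer functions have easy proximal mappings after every affine substitution, a deterministic method finds a point at which all directional derivatives are at least $-\epsilon$ in $\tilde O(\epsilon^{-(d-1)/2})$ oracle calls. This is optimal up to logarithms. If only the proximal mappings of the two components are available and $d\geq2$, then $\Theta(\epsilon^{-(d-1)}\log(1/\alpha))$ calls are necessary and sufficient to find an $\epsilon$-critical point with probability $1-\alpha$, and no deterministic method has finite complexity.
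\end{abstract}

\section{Introduction}
We study the \textit{difference-of-convex (DC) compositional problem}
\begin{equation}\label{eqn:prob}
\min_{x\in\R^d} f(x):=f_2(x)-f_1(x),\qquad f_i(x):=h_i(g_i(x)),
\end{equation}
with convex, possibly non-smooth, outer functions $h_i:\R^m\to\R$ and smooth inner maps $g_i:\R^d\to\R^m$.

Yao, Lin and Yang \cite{YLY} assume that the proximal mapping of $x\mapsto h_i(Ax+b)$ is easy for every $A$ and $b$. In $O(1/\epsilon^2)$ iterations, their prox-linear method finds a \emph{nearly} $\epsilon$-critical point $x$. This means that some subgradients of $f_1$ and $f_2$, taken at two points within distance $\epsilon$ of $x$, differ by at most $\epsilon$. The conditions at $x$ itself are
\begin{align}
\dist(0,\partial f(x))&\leq\epsilon&&\text{($\epsilon$-stationarity)},\label{eqn:stat}\\
\dist(0,\partial f_2(x)-\partial f_1(x))&\leq\epsilon&&\text{($\epsilon$-criticality)}.\label{eqn:crit}
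\end{align}
Both are set aside in \cite{YLY}, the first as impossible in finite complexity and the second as difficult. The known impossibility results \cite{Zhang20,KS22,KS22b}, however, concern local oracles. A proximal mapping is not local, and it can land exactly on a kink. On the other hand, it sees one component at a time, while \eqref{eqn:stat} and \eqref{eqn:crit} depend on how the two components fit together at arbitrarily small scales. Do finitely many proximal subproblems suffice?

For an unknown nonlinear $g_2$ the answer is no, for an elementary reason (Proposition~\ref{prop:nonlinear}). We therefore take the inner maps to be affine. The upper bounds extend to nonlinear $g_1$ (Remark~\ref{rem:g1}).

Our first result uses the subproblems assumed in \cite{YLY}. A deterministic \emph{trap-and-restrict} method finds a point satisfying both \eqref{eqn:stat} and \eqref{eqn:crit} in $\tilde O((L/\epsilon)^{(d-1)/2})$ oracle calls, where $L$ is a Lipschitz constant of $f_1$ and $f_2$ (Theorem~\ref{thm:det}). The bound involves no radius, no smoothness constant and no initial gap. For \eqref{eqn:stat} it is optimal up to logarithms, even among randomized methods (Proposition~\ref{prop:cap}).

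The method of \cite{YLY} uses less than its assumption provides: for affine $g_i$, it only calls $\prox_{\mu f_1}$ and $\prox_{\mu f_2}$. Our second result determines the complexity under this weaker oracle. For $d\geq 2$, reaching \eqref{eqn:crit} with probability $1-\alpha$ takes
\[
\Theta\big((L/\epsilon)^{d-1}\log(1/\alpha)\big)
\]
calls, and a \emph{trap-and-sample} method attains this bound (Theorems~\ref{thm:rand} and~\ref{thm:lower}). Deterministic methods have infinite complexity, already in the plane and for constant $\epsilon/L$. Thus the freedom to choose $A$ and $b$ decides whether the problem can be solved deterministically at all.

These are oracle bounds in fixed dimension. Their constants depend on $d$, and the lower bounds show that exponential dependence on $d$ cannot be avoided.

\section{Related Works}

\textbf{Non-smooth non-convex problems.} With local oracles, \eqref{eqn:stat} cannot be reached in finite complexity \cite{Zhang20}, even for convex functions \cite{KS22b}. Getting close to such a point takes exponentially many queries in the dimension \cite{KS22}. The usual substitute is a $(\delta,\epsilon)$-Goldstein stationary point. Its randomized rate $O(\delta^{-1}\epsilon^{-3})$ \cite{Zhang20} is tight for zero-respecting methods \cite{Kor26}, and its deterministic complexity is exponential \cite{Kor26b,DY26}. For DC functions, Kong and Lewis \cite{KL22} obtain a deterministic rate $O(\delta^{-1}\epsilon^{-4})$ from directional subgradients. These upper bounds diverge as $\delta\to0$, while we work at $\delta=0$.

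\textbf{Difference-of-convex problems.} The DC algorithm has a rate for \eqref{eqn:crit} when one component is smooth \cite{AKZ24}. For two non-smooth components, the rates in \cite{Xu19,Sun22,Hu24,YLY} concern nearly critical points. Directional stationary points are reached asymptotically in \cite{Pang17,FY26,GH26}. We know of no earlier finite bound for \eqref{eqn:stat} or \eqref{eqn:crit} that covers arbitrary Lipschitz convex components.

\textbf{Trapping and geometric search.} Enclosing a stationary point of a smooth function by querying hyperplanes is an idea from \cite{Vav93,BM20,HZ23}. Our traps accumulate quadratic terms as in the Borwein--Preiss principle \cite{BP87}. Trapping alone shrinks the region at a bounded rate, so it never reaches $\delta=0$. To skip arbitrarily many scales, we combine it with cutting planes in the space of subgradients, Megiddo's parametric search \cite{Meg83}, and the approximation of convex bodies in \cite{Dud74,BI75}. The sampling step rests on a variant of the Alexandrov--Bakelman--Pucci estimate \cite{CC95}.

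\section{Notations and Preliminaries}
We write $B$ for the closed Euclidean unit ball, $\bd R$ for the boundary of $R$, and $|E|$ for the Lebesgue measure of $E$. Boxes are closed and parallel to the axes. The width of a convex set is the least thickness of a slab containing it. The Fr\'echet and limiting subdifferentials are $\hat\partial f$ and $\partial f$, and $f'(x;u)$ is the directional derivative. For $\mu>0$, $\prox_{\mu F}(z)$ is the minimizer of $F+\frac1{2\mu}\|\cdot-z\|^2$, and $\prox_{0F}(z):=z$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

\begin{assumption}\label{asm:base}
Problem \eqref{eqn:prob} has the following properties.
\begin{itemize}
\item[1.] The maps $g_i$ are known and affine, the functions $f_i$ are $L$-Lipschitz, and $f(0)-\inf f\leq\Delta$. The numbers $L,\Delta>0$ are known.
\item[2.] An \emph{evaluation} at $x$ returns $f_i(x)$ and $s_i(x)\in\partial f_i(x)$ for $i=1,2$, where $s_i$ is an arbitrary fixed Borel selection.
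\end{itemize}
\end{assumption}
A \emph{call} is one evaluation or one proximal subproblem. All other computation is exact and free. A method chooses its calls and its output as Borel functions of earlier answers and a random seed. We first explain why $g_2$ is taken to be affine.

\begin{proposition}\label{prop:nonlinear}
Let $d=m=1$, $h_2=|\cdot|$, $h_1=0$ and $\epsilon<1/2$. For every method that evaluates $(g_2,g_2')$ at most $K$ times, there is a smooth $g_2$ with $1/2\leq g_2'\leq2$, $|g_2''|\leq 1$ and $|g_2(0)|\leq 1$ for which the output is almost surely not $\epsilon$-critical.
\end{proposition}
\begin{proof}
Let $g_2(x)=x+e^{-x^2}P(x)$, where the polynomial $P$ has degree at most $2K$ and its coefficient vector is uniform in a small ball. The root of $g_2$ is the only $\epsilon$-critical point. Subproblems for $h_2$ reveal nothing about $P$. Given the answers at up to $K$ points, the coefficients are uniform on an affine slice of the ball. The value of $g_2$ at any other point is a non-constant affine function on this slice. So, almost surely, no query and no output is the root.
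\end{proof}

The upper bounds use the following normalization. Let $c_0>0$ be a small constant depending only on $d$, to be fixed last. Scaling the values and the variable gives $L=1/2$ and $\Delta=c_0\epsilon$, where $\epsilon$ now stands for the original $\epsilon/(2L)$. We then add $\|x\|^2/(2d)$ to both components, which changes neither $f$ nor $\partial f_2-\partial f_1$, and keep their names. Now all subgradients of $f_i$ on $R_0:=[-\frac12,\frac12]^d$ lie in $B$, and one proximal call gives
\[
y(\xi):=\argmin_x\{f_2(x)-\langle\xi,x\rangle\},\qquad\text{so that}\quad \xi\in\partial f_2(y(\xi)).
\]

The next lemma collects two classical facts.
\begin{lemma}[\cite{Gru60,NY83}]\label{lem:cog}
A half-space that contains the centroid of a convex body contains at least a third of its volume. Moreover, let $K\subset W$ be convex bodies in $\R^n$, where $W$ is known and $K$ has a separation oracle. Let $F$ be convex with a first-order oracle, and let $0<\theta<1$. If $(2/3)^k|W|<\theta^n|K|$, then $k$ deterministic center-of-gravity queries in $W$ find $x\in K$ with
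\[
F(x)-\min_KF\leq\theta\Big(\max_KF-\min_KF\Big).
\]
\end{lemma}

The following two lemmas adapt the constructions of \cite{Dud74,BI75}.
\begin{lemma}\label{lem:section}
Let $0<\gamma\leq1/2$, let $W\subset R_0$ be a box of dimension at most $d-1$ with sides at most $r$, and let $\psi$ be a known continuous function. Then $O(\gamma^{-(d-1)/2}\log(1/\gamma))$ evaluations suffice to minimize $f+\psi$ over $W$ up to an error $\gamma r$.
\end{lemma}
\begin{proof}
Work in the affine hull of $W$ and rescale so that $r=1$. It suffices to approximate each $F\in\{f_1,f_2\}$ within $\gamma/4$ on $W$. Take a $\frac12\sqrt\gamma$-net of $W+B$ with $O(\gamma^{-(d-1)/2})$ points. For $z$ in the net, let $x_z$ minimize $F+\frac12\|\cdot-z\|^2$ over $W$, and put $\xi_z=z-x_z$. Then $A_z:=F(x_z)+\langle\xi_z,\cdot-x_z\rangle$ is at most $F$ on $W$. Given $x\in W$ and a subgradient $\xi\in B$ at $x$, the net point $z$ closest to $x+\xi$ satisfies
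\[
F(x)-A_z(x)\leq\langle\xi-\xi_z,x-x_z\rangle\leq\tfrac14\|x+\xi-z\|^2\leq\gamma/16.
\]
By Lemma~\ref{lem:cog} and strong convexity, $O(\log(1/\gamma))$ evaluations locate $x_z$ well enough to determine $A_z$ within $\gamma/8$ on $W$. The maximum of these approximations is the required model.
\end{proof}

\begin{lemma}\label{lem:dudley}
Let $K\subset K'\subset B$ be non-empty compact convex sets, and let $Y$ be a $\sqrt\gamma$-net of the sphere $\bd(2B)$. If $\dist(w,K)\leq\dist(w,K')+2\gamma$ for all $w\in Y$, then $K'\subset K+8\gamma B$.
\end{lemma}
\begin{proof}
Put $D=\dist(\cdot,K)^2-\dist(\cdot,K')^2$. Then $D\leq12\gamma$ on $Y$, and $\nabla D$ is $4$-Lipschitz with norm at most $4$. At a maximizer $\bar w$ of $D$ on the sphere, $\nabla D$ is radial. Hence $D(w)\geq D(\bar w)-3\|w-\bar w\|^2$ on the sphere, and $D(\bar w)\leq15\gamma$. Suppose $\xi\in K'$ has distance $\delta>0$ from $K$. The ray from the projection of $\xi$ onto $K$ through $\xi$ meets the sphere at a point $w$ with $\dist(w,K)-\dist(w,K')\geq\delta$. Both distances are at least $1$, so $2\delta\leq D(w)\leq15\gamma$.
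\end{proof}

\section{Easy Mappings after Affine Substitution}\label{sec:affine}
This section uses the subproblems assumed in \cite{YLY}.
\begin{assumption}\label{asm:affine}
One call returns $\prox_{\mu h_i(A\cdot+b)}(z)$ for any chosen $i\in\{1,2\}$, $\mu>0$, $A\in\R^{m\times d}$, $b\in\R^m$ and $z\in\R^d$.
\end{assumption}
Let $\Pi$ be the orthogonal projection onto an affine subspace $H$. Choosing $Ax+b=g_2(\Pi x)$ and $z\in H$ gives the proximal mapping of the restriction of $f_2$ to $H$. Our method needs only these subproblems, with $H$ obtained by fixing some coordinates.

\subsection{Targeted solution}
We aim at an approximate form of directional stationarity \cite{Pang17}.
\begin{definition}
A point $x$ is \emph{$\epsilon$-d-stationary} for \eqref{eqn:prob} if $f'(x;u)\geq-\epsilon\|u\|$ for all $u\in\R^d$.
\end{definition}
\begin{remark}\label{rem:dstat}
Such a point satisfies \eqref{eqn:stat} and \eqref{eqn:crit}. By comparing support functions, the definition says that $\partial f_1(x)\subset\partial f_2(x)+\epsilon B$, which gives \eqref{eqn:crit}. It also says that $0\in\hat\partial(f+\epsilon\|\cdot-x\|)(x)$. This set lies in $\partial f(x)+\epsilon B$ by the sum rule \cite[Corollary 10.9]{RW98}, which gives \eqref{eqn:stat}.
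\end{remark}

\subsection{Algorithm and convergence analysis}
The method keeps a box that must contain a solution, and shrinks it until $f_2$ is almost affine in some direction on the box. That direction can then be dropped.

\begin{definition}
A \emph{trap} of depth $\gamma>0$ is a tuple $(R,r,\psi,p)$. Here $R\subset R_0$ is a box with sides at most $r$, the \emph{size} $r$ is a power of two, $p\in R$ is the \emph{pivot}, and $\psi$ is a quadratic with Hessian $aI$, $a\geq0$. The function $\phi:=f+\psi$ must satisfy
\[
\phi\geq0\ \text{ on }\bd R,\qquad\phi(p)\leq-\gamma r.
\]
The \emph{slope} of the trap is $\kappa:=\max\{ar,\max_R\|\nabla\psi\|\}$, and its \emph{basin} is $\{x\in R:\phi(x)<0\}$. A trap $(R',r',\psi',p')$ is a \emph{refinement} if $R'\subset R$, $r'\leq r$ and $\psi'\geq\psi$.
\end{definition}
The basin of a refinement lies in the original basin. We only consider slopes $\kappa\leq1$, so $\phi$ is $3$-Lipschitz on $R$. The initial trap is
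\begin{equation}\label{eqn:init}
\big(R_0,\ 1,\ -f(0)-\gamma+4(\Delta+\gamma)\|\cdot\|^2,\ 0\big),
\end{equation}
and its slope is $O(\Delta+\gamma)$. The next two lemmas hold for every $\gamma\leq1/2$. We abbreviate $N:=\gamma^{-(d-1)/2}$ and $\ell:=\log_2(1/\gamma)$.

\begin{lemma}\label{lem:wall}
Take a trap of any depth, a power of two $r'\leq r$, a box $R'\subset R$ with sides at most $r'$, and $q\in R'$ with $\phi(q)\leq-\gamma r'$. Suppose that every $x\in\bd R'\setminus\bd R$ satisfies
\[
\|x-q\|\geq r'/4\quad\text{and}\quad\phi(x)\geq\phi(q)-15d\gamma r'.
\]
Then there is an explicit refinement $(R',r',\psi',q)$ of depth $\gamma$ and slope at most $\kappa+O(\gamma)$. For $\tilde\phi:=f+\psi'$, the inequality $\tilde\phi(x)\leq\tilde\phi(q)$ implies $\phi(x)\leq\phi(q)$.
\end{lemma}
\begin{proof}
Set $\psi'=\psi-\phi(q)-\gamma r'+\frac{256d\gamma}{r'}\|\cdot-q\|^2$. The difference $\psi'-\psi$ is non-negative and is smallest at $q$. We have $\tilde\phi(q)=-\gamma r'$. On $\bd R'\setminus\bd R$ we have $\tilde\phi\geq(-15d-1+16d)\gamma r'\geq0$. The added term has gradient $O(\gamma)$ on $R'$ and Hessian $O(\gamma/r')$.
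\end{proof}

\begin{lemma}[Halving]\label{lem:halve}
Given a trap of depth at least $\gamma/2$, $O(N\ell)$ evaluations give a refinement of depth $\gamma$, size $r/2$ and slope at most $\kappa+O(\gamma)$. After any number of halvings, the pivot $p'$ satisfies $\phi(p')\leq\phi(p)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:section} to the at most $9d$ non-empty sections $R\cap\{x_k=t\}$ with $t\in\frac r8\mathbb Z$. Let $q$ have the least value of $\phi$ among $p$ and the approximate minimizers. In each coordinate, choose one multiple of $r/8$ on each side of $q_k$, at a distance between $r/8$ and $r/4$. Let $R'$ be the part of $R$ between these hyperplanes. Lemma~\ref{lem:wall} applies with $r'=r/2$. The last claim follows by induction from $\phi(q)\leq\phi(p)$ and the last claim of that lemma.
\end{proof}

From now on, $\gamma$ is the largest power of two with $\gamma\leq c_0$ and $\gamma\ell^2\leq c_0\epsilon$, and $\tau:=\gamma^{d+1}$. Traps have depth $\gamma$. To \emph{shrink} a trap is to halve it until its size has been multiplied by $\tau^5$. This costs $O(N\ell^2)$ calls and adds $O(\gamma\ell)$ to the slope.

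Progress will be measured by a convex set containing $\partial f_2(R)$. If the trap is small compared with its distance from $y(\xi)$, monotonicity of $\partial f_2$ gives a cut almost through $\xi$. The difficulty is that $y(\xi)$ may stay inside the trap for arbitrarily many halvings. The following proposition overcomes it.

\begin{proposition}\label{prop:key}
Take a trap and a point $\xi_0\in B$. Let $\xi_1,\dots,\xi_{2d}$ be obtained by adding $\pm\tau$ to one coordinate of $\xi_0$, and put $y_j=y(\xi_j)$. With $O(N\ell^3)$ evaluations and proximal calls to $f_2$, one can do one of the following.
\begin{itemize}
\item[(a)] Conclude that $y_0$ lies in the basin and is $(\kappa+15d\gamma)$-d-stationary.
\item[(b)] Find a refinement $(R',r',\psi',p')$ of slope at most $\kappa+O(\gamma\ell)$ and an index $j\in\{0,\dots,2d\}$ with $r'\leq\tau\|p'-y_j\|$.
\end{itemize}
\end{proposition}
\begin{proof}
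We use throughout that $\tau\leq\gamma^2$ and that $\gamma$ is small in terms of $d$.

\emph{Step 1: the points $y_j$ lie deep in the basin.} Shrink the trap and call the new pivot $p'$. If $\|p'-y_j\|\geq\tau^3r$ for some $j$, then (b) holds. Otherwise, go back to the given trap. We now have
\[
\sigma:=\max_j\|y_j-y_0\|<2\tau^3r.
\]
Since $\phi(p')\leq-\gamma r$, the ball of radius $\gamma r/3$ about $p'$ lies in $R$. Put $Q(\rho):=y_0+[-\rho,\rho]^d$. Then $Q(\tau r)$ lies in $R$ and contains every $y_j$, and $\phi(y_0)\leq-\gamma r+3\tau^3r$.

\emph{Step 2: testing a radius.} For $0<\rho\leq\tau r$, Lemma~\ref{lem:section} finds $q_\rho\in\bd Q(\rho)$ that minimizes $\phi$ on $\bd Q(\rho)$ up to $\gamma\rho$, in $O(N\ell)$ calls. We say that $\rho$ \emph{leaks} if $\phi(q_\rho)\leq\phi(y_0)-\gamma\rho$. In that case, the Lipschitz bound gives
\begin{equation}\label{eqn:away}
x\in R,\ \ \phi(x)\leq\phi(q_\rho)\quad\Longrightarrow\quad\|x-y_0\|\geq\gamma\rho/3.
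\end{equation}
Otherwise we say that $\rho$ is \emph{sealed}, and then $\phi\geq\phi(y_0)-2\gamma\rho$ on $\bd Q(\rho)$.

If $\tau r$ leaks, then $\phi(q_{\tau r})\leq-\gamma r$, so $(R,r,\psi,q_{\tau r})$ is a trap. Shrinking it gives (b) with $j=0$, by \eqref{eqn:away}. So assume that $\tau r$ is sealed.

\emph{Step 3: parametric search.} Consider the convex function and the convex sets
\[
\Gamma(\xi):=\max_x\{\langle\xi,x-y_0\rangle-f_2(x)+f_2(y_0)\},\qquad K(\rho):=\{\xi\in B:\Gamma(\xi)\leq4\sqrt d\,\rho\}.
\]
Two calls give $\Gamma(\xi)$ and $\nabla\Gamma(\xi)=y(\xi)-y_0$. Also,
\begin{equation}\label{eqn:gamma}
0\leq \Gamma(\xi)\leq2\|x-y_0\|\qquad\text{for }x\in R,\ \xi\in\partial f_2(x).
\end{equation}
Let $\mathcal D$ consist of $0$ and the powers of two. Initialize $\rho^+=\tau r$, and let $\rho^-$ be the least element of $\mathcal D$ that is at least $\sigma$. By \eqref{eqn:gamma}, for $\rho\geq\rho^-$ the set $K(\rho)$ contains every $\xi_j$, and hence a ball of radius $\tau/\sqrt d$. Take a net $Y$ as in Lemma~\ref{lem:dudley} with $O(N)$ points. For each $w\in Y$ and any such $\rho$, the center-of-gravity method started from $B$ computes $\dist(w,K(\rho))$ within $\gamma$ in $O(\ell)$ queries.

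We perform these $O(N)$ runs in parallel without fixing $\rho$. A query $\xi$ has a \emph{threshold}, the least $\rho\in\mathcal D$ with $\xi\in K(\rho)$. For $\rho\in\mathcal D$ below the threshold, the answer is the separating vector $\nabla\Gamma(\xi)$, which does not depend on $\rho$.

In each round, compute the thresholds of the $O(N)$ pending queries. While some of them lie strictly between $\rho^-$ and $\rho^+$, test a median one among those. It replaces $\rho^-$ if it leaks and $\rho^+$ if it is sealed. After $O(\ell)$ tests, each pending query has the same answer for all $\rho\in\mathcal D\cap[\rho^-,\rho^+)$, and we give that answer. The $O(\ell)$ rounds cost $O(N\ell^3)$ calls in total.

At the end, $\rho^+\geq2\rho^-$, the radius $\rho^+$ is sealed, and $\rho^-$ either leaks or has its initial value. All answers are correct for both $K(\rho^-)$ and $K(\rho^+/2)$. So these two sets have the same computed distances, and \eqref{eqn:gamma} and Lemma~\ref{lem:dudley} give
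\begin{equation}\label{eqn:cone}
\partial f_2(Q(\rho^+))\subset K(\rho^+/2)\subset K(\rho^-)+8\gamma B.
\end{equation}

\emph{Step 4: skipping the scales in between.} Let $x\in\bd Q(\rho^+)$ and $0<t\leq1$, and suppose that $\rho:=t\rho^+\geq\rho^-/\gamma$. Put $x_t=y_0+t(x-y_0)$. Take $\xi\in\partial f_2(x)$ and, by \eqref{eqn:cone}, a point $\xi'\in K(\rho^-)$ within $8\gamma$ of it. Then
\[
f_2(x_t)-f_2(y_0)\geq t\langle\xi',x-y_0\rangle-4\sqrt d\,\rho^-\geq t\big(f_2(x)-f_2(y_0)\big)-12\sqrt d\,\gamma\rho.
\]
Convexity gives $f_1(x_t)-f_1(y_0)\leq t(f_1(x)-f_1(y_0))$. Since $a\rho^+\leq\tau$, we also have $\psi(x_t)-\psi(y_0)\geq t(\psi(x)-\psi(y_0))-d\gamma\rho$. As $\rho^+$ is sealed, these three inequalities give
\begin{equation}\label{eqn:barrier}
\phi\geq\phi(y_0)-15d\gamma\rho\quad\text{on }\bd Q(\rho).
\end{equation}

\emph{Step 5: conclusion.} If $\rho^-=0$, then \eqref{eqn:barrier} holds for all small $\rho>0$, and (a) follows. Otherwise, set $\rho=\min\{\rho^+,\rho^-/\gamma\}$. Then $\rho\geq2\rho^-$, and \eqref{eqn:barrier} holds by Step 4 or because $\rho^+$ is sealed. We apply Lemma~\ref{lem:wall} with the box $Q(\rho)$ and the size $2\rho$, and shrink the result. The final size is $r'\leq2\tau^5\rho^-/\gamma$. The point $q$ in the lemma is chosen as follows.

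If $\rho^-$ was found to leak, take $q=q_{\rho^-}$. The final pivot satisfies $\phi(p')\leq\phi(q)$, so $\|p'-y_0\|\geq\gamma\rho^-/3$ by \eqref{eqn:away}. If $\rho^-$ has its initial value, take $q=y_0$. By the definition of $\sigma$, some $j$ has $\|p'-y_j\|\geq\sigma/2\geq\rho^-/4$. In both cases (b) holds.
\end{proof}

The full method is Algorithm~\ref{alg:trm}. In the pass with index $n$, all functions are restricted to the current $n$-dimensional subspace $H_n$, which is identified with $\R^n$. The statements above hold there with the same $\gamma$ and $\tau$.

\begin{algorithm}[ht]
\caption{Trap-and-Restrict Method (TRM)}\label{alg:trm}
\begin{algorithmic}[1]
\State{\textbf{Initialization:} $H_d=\R^d$ and the trap \eqref{eqn:init}.}
\For{$n=d,\cdots,1$}
\State{Let $E$ be the unit ball of $\R^n$}
\While{the width of $E$ exceeds $\gamma$}
\State{Apply Proposition~\ref{prop:key} with $\xi_0$ the centroid of $E$}
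\State{In case (a), \textbf{return} $y_0$}
\State{In case (b), adopt the refinement and set $\nu=(p'-y_j)/\|p'-y_j\|$}
\State{$E\gets\{\xi\in E:\langle\xi-\xi_0,\nu\rangle\geq-4\sqrt d\,\tau\}$}
\EndWhile
\State{Choose a unit vector $e$ along which $E$ has thickness at most $\gamma$, and $k$ with $|e_k|\geq1/\sqrt n$}
\State{$H_{n-1}=\{x\in H_n:x_k=p_k\}$ and $R\gets R\cap H_{n-1}$}
\EndFor
\State{\textbf{return} the pivot $p$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
The while loop maintains $\partial f_2(R)\subset E$ and ends after $O(\ell)$ iterations. All traps in the algorithm have slope $O(c_0\epsilon)$.
\end{lemma}
\begin{proof}
In case (b), let $x\in R'$ and $\xi\in\partial f_2(x)$. Monotonicity gives
\[
0\leq\langle\xi-\xi_j,x-y_j\rangle\leq\|p'-y_j\|\langle\xi-\xi_j,\nu\rangle+3\sqrt d\,r'.
\]
Hence $\langle\xi-\xi_0,\nu\rangle\geq-4\sqrt d\,\tau$, and the cut is valid. A convex body of width more than $\gamma$ has volume $\Omega(\gamma^n)$. By Lemma~\ref{lem:cog}, the cut leaves a volume of at most $\frac23|E|+O(\tau)\leq\frac34|E|$. This bounds the number of iterations.

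Restricting a trap to a coordinate hyperplane through its pivot gives a trap and does not increase the slope. So all slopes are $O(\Delta+\gamma\ell^2)=O(c_0\epsilon)$. In particular, they are at most $1$ when $c_0$ is small.
\end{proof}

We can now state the guarantee for Algorithm~\ref{alg:trm}, in the original units.
\begin{theorem}\label{thm:det}
Under Assumptions~\ref{asm:base} and~\ref{asm:affine}, for $0<\epsilon\leq L/2$, the deterministic Algorithm~\ref{alg:trm} returns an $\epsilon$-d-stationary point of \eqref{eqn:prob} after
\[
O\big((L/\epsilon)^{(d-1)/2}\log^{d+3}(L/\epsilon)\big)
\]
calls.
\end{theorem}
\begin{proof}
The number of calls is $O(N\ell^4)$. In normalized units $1/\gamma=O(\epsilon^{-1}\log^2(1/\epsilon))$, which gives the stated count.

Let $x$ be the output and let $\bar\kappa=O(c_0\epsilon)$ bound all slopes. The basins are nested, so $x$ lies in all of them. On the last subspace used, $x$ is $(\bar\kappa+15d\gamma)$-d-stationary, either by case (a) or because that subspace is a point. We pass from $H_{n-1}$ to $H_n$.

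Consider the trap at the end of the while loop in pass $n$. Let $w=\pm e$ and $\omega:=\min\{\langle\xi,w\rangle:\xi\in E\}$. The ray from $x$ in direction $w$ meets $\bd R$ at $x+tw$ for some $t>0$. Therefore
\[
0<\phi(x+tw)-\phi(x)\leq t(\omega+\gamma)+t\bar\kappa-tf_1'(x;w),
\]
so $f_1'(x;w)\leq\omega+\gamma+\bar\kappa$. Every unit direction in $H_n$ can be written as $u+\theta w$ for one of the two signs, with $u$ parallel to $H_{n-1}$, $0\leq\theta\leq\sqrt d$ and $\|u\|\leq1+\sqrt d$. We have
\[
f_2'(x;u+\theta w)\geq f_2'(x;u)+\theta\omega,\qquad f_1'(x;u+\theta w)\leq f_1'(x;u)+\theta f_1'(x;w).
\]
Thus $f'(x;u+\theta w)\geq f'(x;u)-\sqrt d(\gamma+\bar\kappa)$. If $x$ is $\epsilon'$-d-stationary on $H_{n-1}$, it is therefore $((1+\sqrt d)\epsilon'+\sqrt d(\gamma+\bar\kappa))$-d-stationary on $H_n$. After at most $d$ such steps the tolerance is $O(c_0\epsilon)$, with a constant independent of $c_0$. A small $c_0$ completes the proof.
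\end{proof}

\begin{remark}\label{rem:g1}
Both methods in this note access $f_1$ only through evaluations in a cube whose side is $O(\Delta/\epsilon)$ in the original units. They use the Lipschitz bounds only there. So $g_1$ may be nonlinear. If $f_1$ is $\varrho$-weakly convex, add $\frac\varrho2\|x\|^2$ to both components. Theorems~\ref{thm:det} and~\ref{thm:rand} then hold with $L+\varrho\Delta/\epsilon$ in place of $L$.
\end{remark}

\subsection{Lower bound}
The exponent in Theorem~\ref{thm:det} cannot be improved. The proof hides a narrow cone of descent directions, in the spirit of \cite{KS22}.
\begin{proposition}\label{prop:cap}
Let $d\geq2$ and let $\epsilon/L$ be small. Under Assumptions~\ref{asm:base} and~\ref{asm:affine}, a method that reaches \eqref{eqn:stat} with probability at least $1/2$ on every instance needs $\Omega((L/\epsilon)^{(d-1)/2})$ calls.
\end{proposition}
\begin{proof}
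Scale to $L=2$ and $\Delta=1$. Let $g_1,g_2$ be the identity, let $e$ be a uniform unit vector, and set
\[
h_2(x)=\|x\|+\max\{\|x\|-1,0\},\qquad h_1(x)=\max\{h_0(x),(1+2\epsilon)\langle e,x\rangle\},
\]
where $h_0(x)=(1-2\epsilon)\|x\|$. Let $C_e$ be the set of $x\neq0$ at which the second term of $h_1$ is active. A fixed point lies in $C_e$ with probability $O(\epsilon^{(d-1)/2})$.

At a non-zero $x\notin C_e$, we have $f'(x;-x/\|x\|)\leq-2\epsilon$. At $0$ and at points of $C_e$ with $\|x\|<1$, we have $f'(x;e)\leq-2\epsilon$. Together these points form an open set. On it, all Fr\'echet subgradients, and hence all limiting ones, have norm at least $2\epsilon$. So every solution lies in $C_e$.

We have $h_1\geq h_0$, with equality off $C_e$. Let the subgradient selections of $h_1$ and $h_0$ agree off $C_e$. A proximal point $x$ for $h_0(A\cdot+b)$ is also the proximal point for $h_1(A\cdot+b)$ unless $Ax+b\in C_e$. Thus a run with $K$ calls coincides with the run for $h_0$, and fails, unless one of $K+1$ points independent of $e$ lies in $C_e$. A union bound finishes the proof.
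\end{proof}

\section{Easy Mappings of the Components Only}\label{sec:plain}
We now allow only the subproblems that the method of \cite{YLY} solves when the inner maps are affine.
\begin{assumption}\label{asm:plain}
One call returns $\prox_{\mu f_i}(z)$ for any chosen $i\in\{1,2\}$, $\mu>0$ and $z\in\R^d$. No other subproblem is available.
\end{assumption}
The first while loop of Algorithm~\ref{alg:trm} can still be run, but the restriction step cannot. The following volume inequality replaces it.

\begin{lemma}\label{lem:abp}
Let $R\subset\R^d$ be non-empty and compact, $G:R\to\R$ continuous, $F:\R^d\to\R$ convex, and $s$ a Borel selection of $\partial F$. For almost every $v$, the function $G-F-\langle v,\cdot\rangle$ has a unique minimizer $P(v)$ over $R$. If $V$ is a ball and a Borel set $U$ contains $v+s(P(v))$ for almost every $v\in V$, then $|U|\geq|V|$.
\end{lemma}
\begin{proof}
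Every minimizer is a subgradient at $v$ of the convex function $v\mapsto\max_R\{\langle v,\cdot\rangle-G+F\}$. This gives uniqueness almost everywhere and measurability of $P$. Apply Lusin's theorem to $s$ and the image under $P$ of Lebesgue measure on $V$. It gives a compact $X\subset R$ on which $s$ is continuous, such that $V':=V\cap P^{-1}(X)$ has measure as close to $|V|$ as we wish.

Take distinct points $x_1,x_2,\dots$ that are dense in $X$ (all of $X$ if it is finite). For $j\leq n$, let $V_j$ be the set of $v$ for which $x_j$ minimizes $G-F-\langle v,\cdot\rangle$ over $\{x_1,\dots,x_n\}$. Let $U_j$ be the corresponding set for $G$ in place of $G-F$. Since $x_j$ minimizes $F-\langle s(x_j),\cdot\rangle$, we have
\[
V_j+s(x_j)\subset U_j.
\]
Distinct sets $U_j$ meet only in hyperplanes. Define $T_n(v)=v+s(x_j)$, where $j$ is the least index with $v\in V_j$. This map translates its pieces to essentially disjoint sets, so $|T_n^{-1}(\mathcal O)|\leq|\mathcal O|$ for every open $\mathcal O$.

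For $v\in V'$, the selected point $x_j$ tends to $P(v)$ as $n\to\infty$, by uniqueness and compactness. Hence $T_n(v)\to v+s(P(v))$. Fatou's lemma gives $|V'|\leq|\mathcal O|$ for every open $\mathcal O\supset U$, and the claim follows.
\end{proof}

\subsection{Targeted solution}
The target in this section is \eqref{eqn:crit}, the $\epsilon$-critical point of \cite{YLY}. It is certified by two subgradients at one point, one of $f_1$ and one of $f_2$, that differ by at most $\epsilon$.
\begin{remark}
The hard instances below are $C^\infty$. For them, $\epsilon$-criticality, $\epsilon$-stationarity and $\epsilon$-d-stationarity all mean $\|\nabla f(x)\|\leq\epsilon$. The lower bound therefore covers all three notions and does not rely on an unfavorable choice of subgradients.
\end{remark}

\subsection{Algorithm and convergence analysis}
After the first while loop, $\partial f_2(R)$ lies in a thin slab. Algorithm~\ref{alg:tsm} deepens the trap and then guesses a subgradient near this slab. We keep the normalization of Section 3, and let $\bar\gamma$ be the largest power of two not exceeding $c_0\epsilon$.

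\begin{algorithm}[ht]
\caption{Trap-and-Sample Method (TSM)}\label{alg:tsm}
\begin{algorithmic}[1]
\State{\textbf{Initialization:} $K\in\mathbb Z_+$. Run Algorithm~\ref{alg:trm} to the end of its first while loop. In case (a), \textbf{return} $y_0$.}
\State{Apply Lemma~\ref{lem:halve} successively with the depths $2\gamma,4\gamma,\cdots,\bar\gamma$ to get a trap $(R,r,\psi,p)$}
\For{$k=1,\cdots,K$}
\State{Draw $u$ uniformly from $E+\epsilon B$}
\State{$x=\argmin\{f_2+\psi-\langle u,\cdot\rangle\}$ and $\xi=u-\nabla\psi(x)$}
\If{$\|\xi-s_1(x)\|\leq\epsilon$} \textbf{return} $x$
\EndIf
\EndFor
\State{\textbf{return} $p$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Let Assumptions~\ref{asm:base} and~\ref{asm:plain} hold with $d\geq2$, $0<\epsilon\leq L/2$ and $0<\alpha\leq1/2$. For a suitable $K$, Algorithm~\ref{alg:tsm} makes $O((L/\epsilon)^{d-1}\log(1/\alpha))$ calls and returns an $\epsilon$-critical point of \eqref{eqn:prob} with probability at least $1-\alpha$.
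\end{theorem}
\begin{proof}
The first two lines use $O(N\ell^4)=O(\epsilon^{-(d-1)})$ calls. The slope increments in the second line form a geometric series with sum $O(\bar\gamma)$. By Lemma~\ref{lem:loop}, for small $c_0$ all slopes are at most $\epsilon/2$. A point returned in case (a) is then $\epsilon$-critical by Remark~\ref{rem:dstat}. Each trial costs two calls, because the Hessian of $\psi$ is a multiple of $I$. Since $\xi\in\partial f_2(x)$, every accepted point is $\epsilon$-critical.

Apply Lemma~\ref{lem:abp} with $G=f_2+\psi$, $F=f_1$, $s=s_1$ and $V=\frac{\bar\gamma}{2\sqrt d}B$. For $v\in V$, the function $\phi-\langle v,\cdot-p\rangle$ is at least $-\bar\gamma r/2$ on $\bd R$ and at most $-\bar\gamma r$ at $p$. So $x=P(v)$ is interior to $R$, and for $z\in R$,
\[
G(z)-G(x)\geq f_1(z)-f_1(x)+\langle v,z-x\rangle\geq\langle v+s_1(x),z-x\rangle.
\]
As $G$ is convex, $u:=v+s_1(x)$ belongs to $\partial G(x)\subset E+\epsilon B$. A trial with this $u$ produces $x$ and accepts it, because $\xi-s_1(x)=v-\nabla\psi(x)$.

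The accepted $u$ therefore have measure at least $|V|=\Omega(\epsilon^d)$. The set $E\subset B$ has width at most $\gamma$, so $|E+\epsilon B|=O(\epsilon)$. Hence the trials succeed independently with probability $\Omega(\epsilon^{d-1})$ each.
\end{proof}

\subsection{Lower bound}
No use of the proximal mappings improves on these independent guesses by more than a constant factor.
\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $0<\epsilon<L/320$. Consider a method that makes at most $K$ calls under Assumptions~\ref{asm:base} and~\ref{asm:plain}. There is an instance with $C^\infty$ components on which its output fails to be $\epsilon$-critical with probability at least
\[
\tfrac12\big(1-(320\epsilon/L)^{d-1}\big)^{K+1}.
\]
In particular, no deterministic method has finite complexity. For $\epsilon\leq L/640$ and $\alpha\leq1/10$, success with probability $1-\alpha$ requires $\Omega((L/\epsilon)^{d-1}\log(1/\alpha))$ calls.
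\end{theorem}

In the instance, both components have a kink along an unknown curve, smoothed at a tiny scale $\eta$. The two kinks are offset by a vector of length at most $\eta$ that changes quickly along the curve. Each proximal call that reaches the curve meets a new offset. Random smooth terms prevent the method from reading $\eta$ off the exact answers.

\medskip\noindent\textbf{The instances.} Scale to $L=5$ and $\Delta=1$, so that $\epsilon<1/64$. Let $g_1,g_2$ be the identity, put $T=K+1$, and write $x=(t,y)\in\R\times\R^{d-1}$. Let $a:\R\to\R^{d-1}$ be $e^{-t^2}$ times a polynomial, and let $b_1,b_2:\R^d\to\R$ be $e^{-\|x\|^2}$ times polynomials, all of degree less than $2T$. By Hermite interpolation, their values and first derivatives at any $T$ distinct points can be prescribed freely. The vector $\omega$ of all coefficients is uniform in an open ball $\mathcal W$ about $0$. The ball is so small that $a,a',b_i,\nabla b_i$ have norm at most $1/10$ everywhere, and
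\begin{equation}\label{eqn:curv}
\|a''(t)\|\leq\tfrac14(1+t^2)^{-3/2},\qquad\|\nabla^2b_i(x)\|\leq(1+\|x\|^2)^{-3/2}.
\end{equation}
Let $\zeta_1=\zeta$ be a smooth compactly supported map from $\R$ to the unit ball of $\R^{d-1}$, and let $\zeta_2=0$. For $\eta\geq0$ and $i=1,2$, define
\begin{align*}
S_i(x)&:=\sqrt{1+t^2}+\sqrt{1+\|x\|^2}+b_i(x),\\
f_i^\eta(x)&:=S_i(x)+i\sqrt{\eta^2+\|y-a(t)-\eta\zeta_i(t)\|^2}.
\end{align*}
Let $e_1$ be the first coordinate vector. By \eqref{eqn:curv}, $\nabla^2S_i\succeq(1+t^2)^{-3/2}e_1e_1^\top$. For $\eta>0$, the Hessian of the last term is at least $-i\|a''+\eta\zeta_i''\|e_1e_1^\top$. So for all $\eta$ that are small in terms of $\zeta$, both functions are convex and $5$-Lipschitz. Their difference is at least $-1/5$ everywhere and at most $4/5$ at $0$. Thus Assumption~\ref{asm:base} holds.

We strengthen the oracle. A query $(i,\mu,z)$ with $\mu\geq0$ \emph{visits} $x=\prox_{\mu f_i^\eta}(z)$. Its answer, a vector in $\R^{2d+2}$, consists of both values and both gradients $\xi_1,\xi_2$ at $x$. It determines $x=z-\mu\xi_i$. The output counts as a last query with $\mu=0$.

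A query is \emph{redundant} if $z=\bar x+\mu\bar\xi_i$ for an earlier visited point $\bar x$ with reported gradient $\bar\xi_i$. Its answer is already known. We may therefore assume that, whatever the answers, the method makes exactly $T$ queries and none is redundant. A run \emph{misses} if $\|\xi_2-\xi_1\|>\epsilon$ in all $T$ answers. In that case the output is not $\epsilon$-critical.

\medskip\noindent\textbf{The limit oracle.} The functions $f_i^0$ do not depend on $\zeta$ and are smooth off the curve $X(t):=(t,a(t))$. On the curve, $\partial f_i^0(X(t))$ consists of the vectors
\[
\Xi_i(t,\lambda):=\nabla S_i(X(t))+i\big(-\langle a'(t),\lambda\rangle,\lambda\big),\qquad\|\lambda\|\leq1.
\]
Let $\pi(v):=v/\sqrt{1+\|v\|^2}$. The limit oracle visits $x=\prox_{\mu f_i^0}(z)$ and reports the values $f_1^0(x),f_2^0(x)$. Off the curve it reports the true gradients. Suppose $x=X(t)$, $\mu>0$, and
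\begin{equation}\label{eqn:kkt}
z=X(t)+\mu\,\Xi_i(t,\lambda)
\end{equation}
with $\|\lambda\|<1$. Then it defines $v$ by $\lambda=\pi(v-\zeta_i(t))$ and reports $\xi_j=\Xi_j(t,\pi(v-\zeta_j(t)))$ for $j=1,2$. It \emph{aborts} at all other visits to the curve, and whenever a point is visited twice. We regard it as the oracle for $\eta=0$.

\begin{lemma}\label{lem:smooth}
Fix at most $T$ queries and a parameter $\bar\omega$ for which the limit oracle does not abort. Near $(0,\bar\omega)$, the list of answers is the restriction to $\eta\geq0$ of a smooth function of $(\eta,\omega)$. Its derivative in $\omega$ is surjective there.
\end{lemma}
\begin{proof}
Off the curve, apply the implicit function theorem to $x+\mu\nabla f_i^\eta(x)=z$. For a visit to the curve, substitute $x=(t,a(t)+\eta v)$ and $\lambda_j=\pi(v-\zeta_j(t))$. For $\eta>0$,
\begin{align*}
f_j^\eta(x)&=S_j(x)+j\eta\sqrt{1+\|v-\zeta_j(t)\|^2},\\
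\nabla f_j^\eta(x)&=\nabla S_j(x)+j\big(-\langle a'(t)+\eta\zeta_j'(t),\lambda_j\rangle,\lambda_j\big).
\end{align*}
The right-hand sides are smooth in $(t,v,\eta,\omega)$, and at $\eta=0$ they are the limit answers. The proximal equation becomes \eqref{eqn:kkt} at $\eta=0$.

The derivative of the right-hand side of \eqref{eqn:kkt} in $(t,\lambda)$ is invertible whenever $\|\lambda\|\leq1$. Indeed, if $(\dot t,\dot\lambda)$ is in its kernel, the inner product with $X'=X'(t)$ gives
\[
\dot t\,\big[\|X'\|^2+\mu\big(\langle X',\nabla^2S_i\,X'\rangle-i\langle a'',\lambda\rangle\big)\big]=0.
\]
The bracket is positive by \eqref{eqn:curv}. So $\dot t=0$, and then $\dot\lambda=0$. The implicit function theorem applies, and by convexity its solution gives the proximal point.

For surjectivity, we construct a smooth local right inverse at $\eta=0$. Slightly changed answers determine slightly changed visited points. The visits to the curve have distinct $t$-coordinates, so we can change $a$ to make the curve pass through their new positions. Keep each $v$ fixed. Then change $b_1,b_2$ by Hermite interpolation to match all prescribed values and gradients.
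\end{proof}

Fix the random seed. A list $\mathbf r=(r_1,\dots,r_k)$ of answers determines the first $k$ queries. Hold these queries fixed, let $D$ be the derivative in $\omega$ of their answers, and put $J=\sqrt{\det DD^\top}$. Let $M^\eta(\mathbf r)$ be the manifold of parameters that give the answers $\mathbf r$, without abort and with $J>0$. If a Borel set $\mathcal A$ lies in the union of these manifolds, then
\begin{equation}\label{eqn:coarea}
|\mathcal A|=\int dr_1\cdots\int dr_k\int_{\mathcal A\cap M^\eta(\mathbf r)}\frac{d\mathcal H}{J},
\end{equation}
where $\mathcal H$ is surface measure. This follows by induction from the coarea formula \cite{Fed69}. On $M^\eta(r_1,\dots,r_{k-1})$ the $k$th query is fixed, so its answer is smooth where there is no abort. Its Jacobian along this manifold is the ratio of the two successive values of $J$. No continuity of the method is needed.

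The statements about $\eta=0$ in Lemma~\ref{lem:smooth} and \eqref{eqn:coarea} remain valid if the limit oracle uses a different smooth $\zeta$, possibly constant, for each query. We allow this in the next lemma.

\begin{lemma}\label{lem:abort}
For almost every $\omega$, the limit oracle does not abort.
\end{lemma}
\begin{proof}
By \eqref{eqn:coarea}, it suffices to show that the next query aborts only on a null subset of $M=M^0(r_1,\dots,r_{k-1})$. Locally on $M$, the same earlier visits lie on the curve. The proof of Lemma~\ref{lem:smooth} provides two kinds of motion within $M$. We may change $a$ while keeping those visits on the curve, and compensate with $b_1,b_2$. We may also change $b_i$ while keeping its values and gradients at all earlier points. We show that each cause of abort is locally confined to a submanifold of $M$ of positive codimension.

First, let $\mu=0$. The point $z=(t,y)$ is new, since the query is not redundant. An abort requires $a(t)=y$. Then $t$ differs from the $t$-coordinates of the earlier visits to the curve, so $a(t)$ can be varied freely.

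Second, let $\mu>0$ and suppose that an earlier point $\bar x$ is visited again. The fixed vector $w=(z-\bar x)/\mu-\bar\xi_i$ is non-zero and is a difference of two subgradients at $\bar x$. So $\bar x=X(\bar t)$ and $\langle w,(1,a'(\bar t))\rangle=0$. This is a non-trivial affine condition on $a'(\bar t)$, which can be varied freely.

Third, suppose that a new point $X(t)$ is visited with $\mu>0$ and $\|\lambda\|=1$. Equation \eqref{eqn:kkt} defines $(t,\lambda)$ locally as a smooth function of $\omega$. Since the proximal point is continuous in $\omega$, nearby aborts of this type satisfy $\|\lambda(\omega)\|=1$. Use the second kind of motion to add $\theta\,i(-\langle a'(t),\lambda\rangle,\lambda)$ to $\nabla b_i(X(t))$. The solution becomes $(t,(1-\theta)\lambda)$. So $\|\lambda(\omega)\|$ has a non-zero differential on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
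Put $P:=(1-(64\epsilon)^{d-1})^T>0$.

\emph{Step 1: independent offsets.} In the \emph{ideal run}, the limit oracle replaces $\zeta(t)$ at each query by a new independent vector $Z$, uniform in the unit ball. By Lemma~\ref{lem:abort}, it almost surely does not abort. Let $\beta$ be the $y$-part of $\nabla(b_2-b_1)$ at the visited point, so $\|\beta\|\leq1/5$. Off the curve, the $y$-part of $\xi_2-\xi_1$ is $\beta$ plus a unit vector, and its norm exceeds $\epsilon$. On the curve it equals
\[
\beta+2\pi(v)-\pi(v-Z).
\]
If this has norm at most $\epsilon$, then $\|\pi(v)\|\leq3/4$, so both $v$ and $v-Z$ lie in $3B$. On $3B$ we have $\|\pi(v)-\pi(v')\|\geq10^{-3/2}\|v-v'\|$.

Condition on $\omega$, the seed and the past. This fixes $\beta$, and it fixes $v$ if $i=2$ and $v-Z$ if $i=1$. So the successful $Z$ lie in a set of diameter at most $2\cdot10^{3/2}\epsilon<64\epsilon$, which has probability at most $(64\epsilon)^{d-1}$. The ideal run therefore misses with probability at least $P$.

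\emph{Step 2: one function $\zeta$.} For small $\theta>0$, take a smooth $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\theta,1-\theta]$. Set
\[
\zeta(t)=\sum_{|n|\leq\theta^{-2}}\chi(t/\theta-n-U)\,Z_n,
\]
where $U$ is uniform on $[0,1]$, the $Z_n$ are uniform in the unit ball, and all are independent. The point visited by a given limit query does not depend on $\zeta$. Revealing each $Z_n$ when it is first needed therefore couples this run with an ideal run independent of $U$. The two agree as long as each visit to the curve falls where a previously unused bump equals $1$.

In the ideal run, the visits to the curve have distinct $t$-coordinates, and their law does not depend on $\theta$. So the two runs agree with probability tending to $1$ as $\theta\to0$. Hence there is a fixed $\zeta$ for which the limit run does not abort and misses with probability at least $3P/4$.

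\emph{Step 3: positive $\eta$.} Fix this $\zeta$ and a seed. For a full list $\mathbf r$ of answers, let $p_\eta(\mathbf r):=\int_{M^\eta(\mathbf r)}J^{-1}d\mathcal H$. By Lemma~\ref{lem:smooth} and the implicit function theorem, every compact part of $M^0(\mathbf r)$ is a $C^1$ limit of parts of $M^\eta(\mathbf r)$, and $J$ converges on these parts. Thus
\[
\liminf_{\eta\to0}p_\eta(\mathbf r)\geq p_0(\mathbf r).
\]
Whether a run misses depends only on $\mathbf r$. Apply \eqref{eqn:coarea}, and use Fatou's lemma along a sequence $\eta\to0$ in each $r_k$ and in the seed. For some small $\eta>0$, the true run misses with probability at least $P/2$, on average over $\omega$. Some $\omega$ attains this bound. Undoing the scaling replaces $64\epsilon$ by $320\epsilon/L$.

A deterministic method that fails with positive probability fails with certainty. The last statement of the theorem follows from $1-q\geq4^{-q}$ for $0\leq q\leq1/2$.
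\end{proof}

Theorems~\ref{thm:rand} and~\ref{thm:lower} match in both $\epsilon$ and $\alpha$. Under Assumption~\ref{asm:affine}, Theorem~\ref{thm:det} solves the same instances deterministically with half the exponent. Proposition~\ref{prop:cap} concerns \eqref{eqn:stat} only, and we do not know whether that exponent can be lowered for the weaker condition \eqref{eqn:crit}.

\end{document}
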